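# Asymptotic Behavior of the Gauss–Seidel Method for Matrix Entropy and Failure of Csiszár's Theorem for Density Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For probability vectors on a finite set, cyclic I-projections of a positive vector on linear families with a common point converge to its I-projection on the intersection. No constraint qualification is needed. We show that this theorem of Csiszár is false for density matrices and the von Neumann relative entropy. We give two linear families of $20\times20$ matrices, each containing a positive definite state. From suitable positive definite initial states, the alternating projections converge to a feasible state whose trace distance from the solution is arbitrarily close to one. With three families and larger matrices, a wrong limit also occurs from the maximally mixed state. In these examples the intersection contains no positive definite state, and the dual Gauss–Seidel sequence is stationary without being minimizing. In contrast, the proximal variant of the cyclic method reaches the solution whenever the problem is feasible.

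**Key Words.** Fenchel duality, Gauss–Seidel methods, Bregman projections, von Neumann entropy, stationary sequences.

## 1. Introduction

A classical way to minimize an entropy under linear constraints is to apply the Gauss–Seidel method to the dual problem. In primal terms, one projects successively on groups of constraints, in the sense of relative entropy (Bregman, Ref. 1). Csiszár (Ref. 2, Theorem 3.2) proved that, on a finite set, these I-projections converge to the solution as soon as the problem has a feasible point of finite cost. Tseng and Bertsekas (Ref. 3) obtained such a result for separable strictly convex costs, and Kiwiel (Ref. 4) treated free orders of relaxation. In these results, the dual problem may have unbounded level sets and no solution.

Auslender (Ref. 5) explained the success of such methods by two properties of the dual functional. Its stationary sequences are minimizing, and they induce primal sequences that converge to the solution. He established these properties under a relative interior condition, and noted that Ref. 3 needs only feasibility. He also studied a proximal variant of the Gauss–Seidel method.

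Entropic projections are now used for positive semidefinite matrices, with the von Neumann entropy, in kernel learning, matrix nearness problems, and quantum inference (Refs. 6–9). When some feasible matrix is positive definite, convergence is easy. Otherwise, the vector proof breaks down, because $\rho_\nu\to\rho$ does not force the relative entropy $D(\rho|\rho_\nu)$ to vanish (Bauschke and Borwein, Ref. 10). Weis and Knauf (Ref. 11) showed that quantum maximum-entropy inference can be discontinuous, so there are stationary dual sequences with a wrong primal limit. This is the closest earlier result. It does not say whether the Gauss–Seidel method can generate such a sequence, and we know of no previous answer to that question. Recent rate estimates for iterated entropic projections (Ref. 12) use bounds on the dual iterates, which are not available here.

Section 2 describes the problem, its dual, and the method.

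In Section 3, we prove that the method can converge to a wrong state. This happens with two linear families, each of which contains a positive definite state, although their intersection does not. The data are block diagonal with blocks of order at most two, which is the least possible departure from Csiszár's setting. We then obtain a wrong limit for the maximum-entropy problem, with three families. We also obtain failure for projections on one equation at a time, in a suitable noncyclic order.

In Section 4, we show that the proximal variant of Ref. 5 solves every feasible problem of this class. Thus, the existence of bad stationary sequences does not in itself make a decomposition method fail.

Our construction uses a direction that turns slowly, so that the losses are summable. This idea is familiar from Hundal's example in Hilbert space (Ref. 13). Counterexamples in finite dimensions are often built by designing a convex function around a prescribed trajectory (Bolte and Pauwels, Ref. 14). Here the function is fixed and there are finitely many linear constraints, so the algorithm has to generate the turning direction itself.

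## 2. Preliminaries

**2.1. Matrix Entropy.** The Hermitian $d\times d$ matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and its norm $|X|$. The operator norm and the trace norm are denoted by $\|X\|$ and $\|X\|_1$. A *state* is a positive semidefinite matrix of trace one. The trace distance $\frac12\|\rho-\rho'\|_1$ of two states lies between $|\rho_{11}-\rho'_{11}|$ and $1$.

For a state $\rho$, a positive definite state $\sigma$, and a Hermitian matrix $Z$, set

$$D(\rho|\sigma)=\operatorname{tr}\rho(\log\rho-\log\sigma),\qquad g(Z)=\log\operatorname{tr}e^Z,\qquad \rho(Z)=e^Z/\operatorname{tr}e^Z.$$

We use the following standard facts (Ref. 15). The function $\operatorname{tr}e^Z$ is strictly convex, with gradient $e^Z$. The function $\operatorname{tr}\rho\log\rho$ is continuous and strictly convex on the states. Moreover,

$$g(Z)=\max_{\rho\text{ a state}}\big(\langle\rho,Z\rangle-\operatorname{tr}\rho\log\rho\big),\qquad D(\rho|\sigma)\ge\tfrac12\|\rho-\sigma\|_1^2.\tag{1}$$

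The gradient $\nabla g=\rho(\cdot)$ is 1-Lipschitz for the norm $|\cdot|$. Indeed, $\langle\rho(Z)-\rho(Z'),Z-Z'\rangle$ is the sum of the two relative entropies of $\rho(Z)$ and $\rho(Z')$, and so is at least $|\rho(Z)-\rho(Z')|^2$.

**2.2. The Problem and Its Dual.** Let $M_1,\dots,M_m$ be real subspaces of Hermitian matrices, with sum $M$. The *linear family* $L_i$ is the set of states orthogonal to $M_i$. An equation $\langle\rho,A\rangle=b$ takes this form when $A$ is replaced by $A-bI$. Given $\sigma=\rho(Z_0)$, consider

$$\text{(P)}\quad\min\big(D(\rho|\sigma)\mid\rho\in L\big),\qquad L=\bigcap_{i=1}^mL_i,$$

and the following assumptions:

(H1) $L$ is nonempty;

(H2) each $L_i$ contains a positive definite state;

(H3) $L$ contains a positive definite state.

Assumption (H3) is the relative interior condition of Ref. 5 for this problem. Under (H1), problem (P) has a unique solution $\rho^*$, called the *I-projection* of $\sigma$ on $L$. The Fenchel dual is

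$$\text{(D)}\quad\bar g=\inf\big(g(Z)\mid Z\in Z_0+M\big).$$

The definitions give

$$D(\rho|\rho(Z))=D(\rho|\sigma)+g(Z)-g(Z_0),\qquad\rho\in L,\ Z\in Z_0+M.\tag{2}$$

Since the set of states is compact, (1) and the minimax theorem yield $\bar g=g(Z_0)-D(\rho^*|\sigma)$. Hence,

$$D(\rho^*|\rho(Z))=g(Z)-\bar g,\qquad Z\in Z_0+M.\tag{3}$$

A sequence $\{Z_\nu\}$ in $Z_0+M$ is *stationary* if the orthogonal projection of $\rho(Z_\nu)$ on $M$ tends to zero. It is *minimizing* if $g(Z_\nu)\to\bar g$. By (1) and (3), a minimizing sequence satisfies $\rho(Z_\nu)\to\rho^*$.

**Algorithm 2.1.** For $\nu=1,2,\dots$, let $Z_\nu$ minimize $\operatorname{tr}e^Z$ over $Z_{\nu-1}+M_{i(\nu)}$, and set $\rho_\nu=\rho(Z_\nu)$. Unless stated otherwise, the indices $i(\nu)$ are taken cyclically.

Under (H2), no $M_i$ contains a nonzero negative semidefinite matrix. The largest eigenvalue of $Y\in M_i$ is then at least a positive constant times $|Y|$. Therefore, $Z_\nu$ exists, is unique, and depends continuously on $Z_{\nu-1}$. The optimality condition reads $\rho_\nu\in L_{i(\nu)}$. In particular, the absence of such semidefinite matrices is equivalent to (H2).

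Formula (2), applied to a single family, shows that $\rho_\nu$ is the I-projection of $\rho_{\nu-1}$ on $L_{i(\nu)}$ and that

$$D(\rho_\nu|\rho_{\nu-1})=g(Z_{\nu-1})-g(Z_\nu).\tag{4}$$

The next proposition is standard.

**Proposition 2.1.** Under (H1) and (H2), we have $\rho_\nu-\rho_{\nu-1}\to0$, the sequence $\{Z_\nu\}$ is stationary, and every cluster point of $\{\rho_\nu\}$ belongs to $L$. Under (H3), $\{Z_\nu\}$ converges to the unique solution of (D), and $\rho_\nu\to\rho^*$.

**Proof.** The right sides of (4) are summable, so (1) gives the first assertion. The next two follow, because every $L_i$ is visited once in $m$ steps. Under (H3), $\operatorname{tr}e^Z$ is inf-compact and strictly convex on $Z_0+M$. Thus, $\{Z_\nu\}$ is bounded, and each of its cluster points is the unique minimizer. □

## 3. Asymptotic Behavior of the Gauss–Seidel Method

**3.1. A Problem with Two Linear Families.** Our main result is the following.

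**Theorem 3.1.** There exist two subspaces $M_1,M_2$ of real symmetric $20\times20$ matrices, satisfying (H1) and (H2), with the following property. For each $\epsilon\in\,]0,1[$, there is a positive definite state $\sigma$ for which the alternating I-projections $\rho_\nu$ converge to a state of $L$, while

$$\inf_{\nu\ge0}\tfrac12\|\rho_\nu-\rho^*\|_1>1-\epsilon.$$

The dual sequence is stationary and is not minimizing. All the data are block diagonal, with blocks of order at most two.

We first describe the data. Fix $s\ge2$ and $\gamma\ge0$. Vectors of $\mathbb R^6$ are indexed by $j=0,\dots,5$. Define the nonnegative matrix $K$ by

$$(Kb)_0=2b_0,\qquad(Kb)_j=2b_j+2b_{j-1},\quad j=1,\dots,5.$$

The vectors $\alpha^k$ with components $\alpha^k_j=2^k\binom kj$ satisfy $K\alpha^k=\alpha^{k+1}$.

For a point $p=(a,b,c,v,w,t,r,\beta)\in\mathbb R^{18}$, with $a,b\in\mathbb R^6$, set

$$W(t,r)=\begin{pmatrix}0&t\\t&-r\end{pmatrix},\qquad P=\begin{pmatrix}b_0&-c\\-c&b_5\end{pmatrix},\qquad V=\begin{pmatrix}4v&-w\\-w&0\end{pmatrix},$$

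$$S=c+\sum_{j=0}^5(a_j+b_j),$$

and

$$Z(p)=W(t,r)\oplus\big(\gamma I+W(\beta,S)\big)\oplus(-P+V)\oplus(-P-V)\oplus\operatorname{diag}(b-a)\oplus\operatorname{diag}(a-Kb).\tag{5}$$

The map $p\mapsto Z(p)$ is affine and injective. Write $\Phi(p)=\operatorname{tr}e^{Z(p)}$. We define the subspaces by the increments that they allow:

- $M_1$ consists of the increments of $Z(p)$ obtained by changing $b,c,v,w$ freely;
- $M_2$ consists of the increments obtained by changing $a$ freely, and $t,r,v,w$ subject to $\Delta v=\Delta t$ and $\Delta w=\Delta r$.

The corresponding minimizations of $\Phi$ are called Step 1 and Step 2. Together, they form a *sweep*. Let $\Pi_1$ and $\Pi_3$ be the orthogonal projections on the first and third coordinate axes.

**Proposition 3.1.** Assumptions (H1) and (H2) hold. The set $L$ consists of all states supported on the range of $\Pi_1+\Pi_3$. If $Z_0=Z(p)$ for some $p$, then

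$$\rho^*=(\Pi_1+e^\gamma\Pi_3)/(1+e^\gamma).\tag{6}$$

**Proof.**

(i) Consider a negative semidefinite element of $M_1$. Its last two blocks give $\Delta b\le0$ and $K\Delta b\ge0$, so $\Delta b=0$. The sum of its third and fourth blocks then gives $\Delta c=0$. Finally, $\Delta V$ and $-\Delta V$ are both negative semidefinite, so $\Delta V=0$.

For a negative semidefinite element of $M_2$, the same four blocks give $\Delta a=0$ and $\Delta V=0$, hence $\Delta t=\Delta r=0$. This proves (H2).

(ii) The space $M$ consists of all increments with $\Delta\beta=0$. Take $\Delta a_j=3$ and $\Delta b_j=2$ for all $j$, take $\Delta r=1$, and leave the other variables fixed. The increment is diagonal. Its first and third diagonal entries vanish, and the others are negative. Thus, every state of $L$ is supported on the range of $\Pi_1+\Pi_3$.

Conversely, every element of $M$ has zero compression to this range. The compression of $Z_0$ is $\operatorname{diag}(0,\gamma)$, and (6) follows. □

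We need some elementary formulas. Let $\lambda=\lambda(t,r)$ be the largest eigenvalue of $W(t,r)$. Then, $\lambda(\lambda+r)=t^2$, and the other eigenvalue is $-r-\lambda$. If $r>0$, then $0\le\lambda\le t^2/r$. If $\lambda>0$, then $(t,\lambda)$ is an eigenvector for $\lambda$. For every real $\varphi$,

$$\lambda(1+\varphi^2)-(2\varphi t-\varphi^2r)\ge0,\tag{7a}$$

$$\lambda(1+\varphi^2)-(2\varphi t-\varphi^2r)=(\lambda-\varphi t)^2/\lambda,\qquad\text{if }\lambda>0.\tag{7b}$$

For $\beta\in[1/2,3/2]$, set

$$F(S)=-\frac{\partial}{\partial S}\operatorname{tr}e^{\gamma I+W(\beta,S)}=e^\gamma\big[e^{W(\beta,S)}\big]_{22}.$$

This function is positive, and it is nonincreasing by convexity. For $S\ge1$, the eigenvalue $\lambda(\beta,S)$ lies between $\beta^2/(S+2)$ and $\beta^2/S$. The spectral decomposition therefore gives

$$C^{-1}S^{-2}\le F(S)\le CS^{-2},\qquad S\ge1.\tag{8}$$

Here and below, $C$ and the constants in $O(\cdot)$ depend only on $s$ and $\gamma$.

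The idea of the example is as follows. The first block of (5) contributes about $\exp(t^2/r)$ to $\Phi$, so solving (D) requires $t^2/r\to0$. The second block pushes $a,b,c$ upward with the force (8), which decays only polynomially in $S$. The last two blocks act as barriers, so that each sweep nearly multiplies $a$ by $K$. Meanwhile, $c$ increases until $P$ is nearly singular.

The blocks $-P\pm V$ then confine $(t,r)$ in Step 2 to a thin strip, which Step 1 recenters. Since $K$ is similar to a Jordan block, the strip turns slowly. As a result, $(t,r)$ escapes to infinity close to the parabola $t^2=sr$.

**3.2. Analysis of One Sweep.** We number the sweeps $k=n,n+1,\dots$, where $n$ is large. Set

$$\theta_k=2n^{-1/4}-k^{-1/4},\qquad\Phi_0=e^s+21e^\gamma,\qquad u=(a_0/a_5)^{1/2}.$$

We take $n\ge256$, so that $0<\theta_k<1/2$. Let $U_k$ be the open set of points $p$ such that

$$\Phi(p)<(1+\theta_k)\Phi_0,\qquad|\beta-1|<\theta_k,\qquad|a_j/\alpha^k_j-1|<\theta_k,\quad\forall j,\tag{9a}$$

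$$|\lambda-s|<\theta_k,\qquad|\lambda-ut|<k^{-2/3},\qquad\text{where }\lambda=\lambda(t,r).\tag{9b}$$

On $U_k$, we have $1\le ut\le C$ and

$$2^{k-1}\le a_j\le C3^k,\qquad C^{-1}k^{-5/2}\le u\le Ck^{-5/2},\qquad|r|\le Ck^5.\tag{10}$$

Define the initial point $p^0$ by

$$a=b=\alpha^n,\qquad c=v=w=0,\qquad\beta=1,\qquad t=s\binom n5^{1/2},\qquad r=t^2/s-s.$$

Then, $\lambda=ut=s$. The first block contributes at most $e^s+1$ to $\Phi(p^0)$, the second at most $4e^\gamma$, and the others at most $16$ in all. Hence, $p^0\in U_n$.

**Proposition 3.2.** For all sufficiently large $n$, the following holds for every $k\ge n$. Let $p\in U_k$, let $p'$ be the result of a sweep from $p$, and let $\lambda'=\lambda(t',r')$. Then:

(a) $|\lambda'-\lambda|\le Ck^{-4/3}$;

(b) $\|e^{Z(p')}-e^{\lambda'}\Pi_1-e^\gamma\Pi_3\|\le Ck^{-3/2}$;

(c) every point within Euclidean distance $k^{-4/3}$ of $p'$ belongs to $U_{k+1}$.

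**Proof.** The function $\Phi$ does not increase during the sweep. Hence, after each step,

$$\text{all eigenvalues of }Z\text{ are at most }C.\tag{11}$$

(i) *Step 1: the variables $v,w,b$.* By strict convexity, the function $\operatorname{tr}e^{-P+V}+\operatorname{tr}e^{-P-V}$ is minimized only at $V=0$. Thus, Step 1 sets $v=w=0$. From now on, $b,c,P$ denote the values after this step.

By (11), we have $b_j\le a_j+C$, and $P+CI$ is positive semidefinite. With (10), this gives $|c|\le C3^k$ and $S\le C3^k$. By (8) and the monotonicity of $F$, it follows that $F(S)\ge e^{-Ck}$.

The variable $b_j$ occurs only on the diagonal of $Z$. Its only positive coefficient is in the entry $b_j-a_j$. The diagonal entries of $e^Z$ are positive, so the equation $\partial\Phi/\partial b_j=0$ implies $e^{b_j-a_j}\ge F(S)$. Therefore,

$$b=a+O(k).\tag{12}$$

(ii) *Step 1: the matrix $P$.* The equation $\partial\Phi/\partial c=0$ reads $4[e^{-P}]_{12}=F(S)$. Since $[e^{-P}]_{12}$ has the sign of $c$, we have $c>0$.

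Let $\mu<\mu'$ be the eigenvalues of $P$; note that $\mu'\ge b_5$. The eigenvalue $\mu$ has an eigenvector $\eta=(1,\varphi)$ with $\varphi>0$, and

$$\varphi^2=\frac{b_0-\mu}{b_5-\mu},\qquad\big(e^{-\mu}-e^{-\mu'}\big)\frac{4\varphi}{1+\varphi^2}=F(S).\tag{13}$$

The second equation gives $e^{-\mu}\ge F(S)/2$. With (11), this yields $-C\le\mu\le Ck$. The first equation, (10), and (12) then give

$$\varphi=u\big(1+O(k2^{-k})\big).\tag{14}$$

Since $b$ and $c$ are positive, we have $S\ge2^k$, and so $F(S)\le C4^{-k}$. Returning to (13), we obtain

$$e^{-\mu}\le C2^{-k},\qquad\mu\le Ck,\qquad\mu'-\mu\ge2^{k-2}.\tag{15}$$

(iii) *Step 2: the variable $a$.* Step 2 splits into two independent problems. The vector $a$ enters only the second, fifth, and sixth blocks, and $t,r,v,w$ enter only the others.

By (11), we have $a'_j\le(Kb)_j+C$. So the new value $S'$ of $S$ is at most $C3^k$. The optimality condition is

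$$e^{a'_j-(Kb)_j}=e^{b_j-a'_j}+F(S'),\tag{16}$$

and its right side is at least $e^{-Ck}$. With (12), this gives $a'=Ka+O(k)$. Since $K$ is nonnegative and $K\alpha^k=\alpha^{k+1}$,

$$|a'_j/\alpha_j^{k+1}-1|\le\theta_k+Ck2^{-k}.\tag{17}$$

Also, $a'_0=2a_0+O(k)$ and $a'_5=2a_5+2a_4+O(k)$, with $a_4/a_5\le C/k$. Consequently,

$$u':=(a'_0/a'_5)^{1/2}=\varphi\big(1+O(1/k)\big).\tag{18}$$

(iv) *Step 2: an upper bound.* The pair $(t',r')$ minimizes

$$\Psi(\tilde t,\tilde r)=\operatorname{tr}e^{W(\tilde t,\tilde r)}+\operatorname{tr}e^{-P+V}+\operatorname{tr}e^{-P-V},$$

where $V$ is formed with $v=\tilde t-t$ and $w=\tilde r-r$. Set $\ell=2\varphi t-\varphi^2r$. By (9b), (14), and (7b),

$$\ell=\lambda+O(k^{-4/3}).\tag{19}$$

In particular, $1\le\ell\le s+1$. The definition of $V$ gives

$$(2\varphi\tilde t-\varphi^2\tilde r)-\ell=(\varphi/2)\,\eta^TV\eta.\tag{20}$$

Consider the trial point $(\tilde t,\tilde r)=(\ell/\varphi,\ell/\varphi^2)$. The eigenvalues of its first block are at most $\ell$ and $-\ell/\varphi^2$, respectively. By (20) and (10), it satisfies $\eta^TV\eta=0$ and $\|V\|\le Ck^5$. In an orthonormal eigenbasis of $P$, each of the matrices $(1-\mu)I-(-P\pm V)$ thus has the form

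$$\begin{pmatrix}1&x\\x&1+\mu'-\mu+y\end{pmatrix},\qquad|x|,|y|\le Ck^5.$$

By (15), this matrix is positive semidefinite when $n$ is large. So the last two terms of $\Psi$ at the trial point sum to at most $4e^{1-\mu}$. We conclude that

$$e^{\lambda'}\le\Psi(t',r')\le e^\ell+C2^{-k}.\tag{21}$$

(v) *Step 2: a lower bound.* At the minimizer, (11) gives $\eta^T(-P\pm V)\eta\le C(1+\varphi^2)$ for both signs. Hence,

$$|\eta^TV\eta|\le(\mu+C)(1+\varphi^2)\le Ck.$$

Set $\ell'=2\varphi t'-\varphi^2r'$. By (20),

$$|\ell'-\ell|\le Ck\varphi\le Ck^{-3/2}.\tag{22}$$

Inequality (7a) gives $\lambda'\ge\ell'/(1+\varphi^2)$. Together with (21) and (22), this yields

$$|\lambda'-\ell|\le Ck^{-3/2}.\tag{23}$$

Assertion (a) follows from (19) and (23). Moreover, (7b), (22), and (23) give $(\lambda'-\varphi t')^2\le Ck^{-3/2}$. With (18), we obtain

$$|\lambda'-u't'|\le Ck^{-3/4}.\tag{24}$$

(vi) *Proof of (b).* By (24), we have $\lambda'/t'=O(k^{-5/2})$ and $r'\ge k^5/C$. Thus, the exponential of the first block is within $Ck^{-5/2}$ of $\operatorname{diag}(e^{\lambda'},0)$. Since $S'\ge2^k$, the exponential of the second block is within $C2^{-k}$ of $\operatorname{diag}(e^\gamma,0)$.

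By (21) and (23), the exponentials of the third and fourth blocks have total trace at most

$$e^\ell+C2^{-k}-e^{\lambda'}\le Ck^{-3/2}.$$

Finally, $b_j-a'_j\le-b_j+Ck$. By (16) and (8), the exponentials of the last twelve diagonal entries are $O(4^{-k})$.

(vii) *Proof of (c).* A displacement of $p'$ by at most $k^{-4/3}$ changes each of the quantities $\log\Phi$, $\beta$, $a_j/\alpha_j^{k+1}$, $\lambda$, and $ut$ by $O(k^{-4/3})$. The sweep itself leaves $\beta$ unchanged and does not increase $\Phi$. For large $n$ and all $k\ge n$,

$$Ck^{-4/3}<\tfrac14(k+1)^{-5/4}\le\theta_{k+1}-\theta_k,\qquad Ck^{-3/4}<(k+1)^{-2/3}.$$

Hence, (a), (17), and (24) imply all the inequalities (9) with index $k+1$. □

**Proof of Theorem 3.1.** Take $\gamma\ge1$, $s=2\gamma$, and $Z_0=Z(p^0)$. The spaces $M_1,M_2$ do not depend on $\gamma$ or $n$.

By Proposition 3.2(c), sweep $k$ starts in $U_k$ for every $k\ge n$. The point reached after its Step 1 is also in $U_k$, because that step leaves $a,t,r,\beta$ unchanged. For $p\in U_k$,

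$$[\rho(Z(p))]_{11}\ge\frac{t^2}{t^2+\lambda^2}\cdot\frac{e^{s-\theta_k}}{(1+\theta_k)\Phi_0}.\tag{25}$$

As $n\to\infty$, the right side tends to $1/(1+21e^{-\gamma})$, uniformly in $k\ge n$ and $p\in U_k$. On the other hand, (6) gives $\rho^*_{11}=1/(1+e^\gamma)$. Choosing first $\gamma$ and then $n$ large, we obtain the stated bound on the trace distance.

By Proposition 3.2(a), the values of $\lambda$ converge to some $\lambda_\infty$. By (b), the states at the ends of the sweeps converge to

$$\rho_\infty=\frac{e^{\lambda_\infty}\Pi_1+e^\gamma\Pi_3}{e^{\lambda_\infty}+e^\gamma}\in L.$$

By Proposition 2.1, the whole sequence has this limit and $\{Z_\nu\}$ is stationary. It is not minimizing, since $\rho_\infty\ne\rho^*$. □

**Remark 3.1.** Both properties identified in Ref. 5 fail here along the sequence generated by the method. Yet $L$ is simply a face of the set of states, and a single element of $M$ exposes it.

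**3.3. The Maximum-Entropy Problem.** The initial state of Theorem 3.1 is very ill conditioned. We now show that this is not essential. When $\sigma=I/d$, problem (P) asks for the state of largest von Neumann entropy in $L$.

**Theorem 3.2.** For some $d$, there exist three subspaces of real symmetric $d\times d$ matrices, satisfying (H1) and (H2), such that the cyclic I-projections of $I/d$ converge to a state of $L$ that does not maximize the entropy on $L$.

**Proof.**

(i) Take $\gamma=0$ and $s=2$, so that $Z(p)$ is linear in $p$. Fix $n$ as in Proposition 3.2. Let $d=20+2N$ and $\kappa=(\log2)/3$. Extend the matrices of $M_1$ and $M_2$ by zeros, and let $M_0$ be spanned by

$$A=Z(p^0)\oplus\kappa I_N\oplus(-2\kappa)I_N.$$

This matrix is indefinite, so (H2) holds. The state $\Pi_1$ is feasible, so (H1) holds.

We start from the zero matrix and use the order $M_0,M_1,M_2$. Every dual iterate has the form

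$$Z(p)\oplus\kappa\beta I_N\oplus(-2\kappa\beta)I_N,$$

where $\beta$ is the last coordinate of $p$. The trace of its exponential is

$$\Phi(p)+Nh(\beta),\qquad h(\beta)=e^{\kappa\beta}+e^{-2\kappa\beta}.$$

We have $h'(1)=0$ and $h''\ge\kappa^2$.

The steps along $M_1$ and $M_2$ act on $p$ as before. The step along $M_0$ replaces $p$ by $p+(\beta^+-\beta)p^0$. The function minimized in this step has second derivative at least $N\kappa^2$ in $\beta^+$. Evaluating its first derivative at $1$, we get

$$|\beta^+-1|\le\frac{|\langle Z(p^0),e^{Z(\bar p)}\rangle|}{N\kappa^2},\qquad\bar p=p+(1-\beta)p^0.\tag{26}$$

(ii) Let $\delta=1/(2|p^0|)$. We claim that, if $N$ is large, then before Step 1 of every sweep $k\ge n$,

$$p\in U_k,\qquad|\beta-1|\le\delta k^{-3/2}.\tag{27}$$

The first step along $M_0$ starts at $p=0$, so $\bar p=p^0$. By (26), its result tends to $p^0$ as $N\to\infty$. Thus, (27) holds for $k=n$.

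Assume (27), and let $p'$ be the result of Steps 1 and 2. Apply (26) at $p'$. We have $|\bar p-p'|\le k^{-3/2}/2$. Proposition 3.2(b) and the inequality

$$\|e^{X+Y}-e^X\|\le\|Y\|e^{\|Y\|}\|e^X\|,$$

valid for Hermitian $X$ and $Y$, show that $e^{Z(\bar p)}$ is within $Ck^{-3/2}$ of $e^{\lambda'}\Pi_1+\Pi_3$. The latter matrix is orthogonal to $Z(p^0)$. Therefore,

$$|\beta^+-1|\le C|Z(p^0)|\,k^{-3/2}/N\le\delta(k+1)^{-3/2},$$

for a choice of $N$ independent of $k$. The step along $M_0$ thus moves $p'$ by at most $2\delta|p^0|k^{-3/2}\le k^{-4/3}$. Proposition 3.2(c) completes the induction.

(iii) In cycle $k$, the value of $\lambda$ changes by $O(k^{-4/3})$. It therefore converges to some $\lambda_\infty\ge3/2$. Also, $\beta\to1$. By Propositions 3.2(b) and 2.1, the states converge to some $\rho_\infty\in L$ with

$$(\rho_\infty)_{11}=e^{\lambda_\infty}(\rho_\infty)_{33}>0.$$

As in Proposition 3.1, every feasible state is supported on the first, the third, and the last $2N$ coordinates. On this subspace, $M_1$ and $M_2$ compress to zero, and $A$ compresses to $0\oplus\kappa I_N\oplus(-2\kappa)I_N$. Thus, $L$ is invariant under exchange of the first and third coordinates. By uniqueness, $\rho^*_{11}=\rho^*_{33}$. Hence, $\rho_\infty\ne\rho^*$. □

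**3.4. Projections on Single Equations.** The first example also rules out a matrix version of convergence under a free order of relaxation.

**Theorem 3.3.** Take the data of Theorem 3.1, and choose any bases of $M_1$ and $M_2$. Each basis element $A$ defines one equation $\langle\rho,A\rangle=0$. There is an order, using each equation infinitely often, for which the successive I-projections of $\sigma$ are infinitely often at trace distance greater than $1-\epsilon$ from $\rho^*$.

**Proof.** The equations belonging to one space $M_i$ form a problem satisfying (H3). By Proposition 2.1, cycling through them produces dual iterates that converge to the result of Step $i$. The result of Step 2 depends continuously on its starting point.

Thus, from any $p\in U_k$, finitely many complete cycles through the first basis, followed by finitely many through the second, lead to a point within $k^{-4/3}$ of $p'$. By Proposition 3.2(c), this point belongs to $U_{k+1}$. Repeating the construction and applying (25) proves the theorem. □

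**Remark 3.2.** The order in Theorem 3.3 is not asserted to be cyclic. We do not know whether cyclic projections on single equations always converge to $\rho^*$ under (H1) and (H2). Nor do we know whether the states generated by Algorithm 2.1 always have a limit.

## 4. The Proximal Variant

The example relies on dual steps that are very long and change the objective very little. A proximal term excludes such steps. The following is Algorithm 4.1 of Ref. 5 applied to (D), with an arbitrary weight.

**Algorithm 4.1.** Fix $\omega>0$. With cyclic indices $i(\nu)$, set $Z_\nu=Z_{\nu-1}+Y_\nu$, where $Y_\nu$ solves

$$\min\big(g(Z_{\nu-1}+Y)+(\omega/2)|Y|^2\mid Y\in M_{i(\nu)}\big).$$

The convergence theorem of Ref. 5 assumes that stationary sequences with values bounded above are minimizing. Theorem 3.1 shows that this can fail for (D). The assumption can be avoided by the summation argument of Boyle and Dykstra (Ref. 16).

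**Theorem 4.1.** Under (H1) alone, the sequence generated by Algorithm 4.1 is minimizing. Consequently, $D(\rho^*|\rho(Z_\nu))\to0$ and $\rho(Z_\nu)\to\rho^*$.

**Proof.** Each subproblem is strongly convex, and

$$(\omega/2)|Y_\nu|^2\le g(Z_{\nu-1})-g(Z_\nu).$$

Let $\delta_k$ be the sum of the $|Y_\nu|$ over the $k$th cycle, and let $X_k=Z_{km}$. Since $\bar g$ is finite, we have $\sum_k\delta_k^2<\infty$.

By optimality, the projection of $\rho(Z_\nu)$ on $M_{i(\nu)}$ equals $-\omega Y_\nu$. Since $\rho(\cdot)$ is 1-Lipschitz, the projection of $\rho(X_k)$ on each $M_i$ has norm at most $(\omega+1)\delta_k$.

Fix $X=Z_0+\sum_iA_i$, with $A_i\in M_i$. Convexity gives

$$g(X_k)-g(X)\le\langle\rho(X_k),X_k-X\rangle\le(\omega+1)\,\delta_k\Big(\sum_{l=1}^k\delta_l+\sum_{i=1}^m|A_i|\Big).$$

By the Cauchy–Schwarz inequality, the quantity in parentheses is at most a constant times $\sqrt k$. Square summability gives $\liminf_k\sqrt k\,\delta_k=0$. Since $g(Z_\nu)$ is nonincreasing, its limit is at most $g(X)$. As $X$ is arbitrary, this limit is $\bar g$. The remaining assertions follow from (3) and (1). □

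**Remark 4.1.** For the problems of Theorems 3.1 and 3.2, every weight $\omega>0$ leads to the solution, whereas $\omega=0$ leads to a different state.

## References

1. BREGMAN, L. M., *The Relaxation Method of Finding the Common Point of Convex Sets and Its Application to the Solution of Problems in Convex Programming*, USSR Computational Mathematics and Mathematical Physics, Vol. 7, pp. 200–217, 1967.
2. CSISZÁR, I., *I-Divergence Geometry of Probability Distributions and Minimization Problems*, Annals of Probability, Vol. 3, pp. 146–158, 1975.
3. TSENG, P., and BERTSEKAS, D. P., *Relaxation Methods for Problems with Strictly Convex Separable Costs and Linear Constraints*, Mathematical Programming, Vol. 38, pp. 303–321, 1987.
4. KIWIEL, K. C., *Free-Steering Relaxation Methods for Problems with Strictly Convex Costs and Linear Constraints*, Mathematics of Operations Research, Vol. 22, pp. 326–349, 1997.
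5. AUSLENDER, A., *Asymptotic Properties of the Fenchel Dual Functional and Applications to Decomposition Problems*, Journal of Optimization Theory and Applications, Vol. 73, pp. 427–449, 1992.
6. TSUDA, K., RÄTSCH, G., and WARMUTH, M. K., *Matrix Exponentiated Gradient Updates for On-Line Learning and Bregman Projection*, Journal of Machine Learning Research, Vol. 6, pp. 995–1018, 2005.
7. DHILLON, I. S., and TROPP, J. A., *Matrix Nearness Problems with Bregman Divergences*, SIAM Journal on Matrix Analysis and Applications, Vol. 29, pp. 1120–1146, 2007.
8. KULIS, B., SUSTIK, M. A., and DHILLON, I. S., *Low-Rank Kernel Learning with Bregman Matrix Divergences*, Journal of Machine Learning Research, Vol. 10, pp. 341–376, 2009.
9. JI, Z., *Classical and Quantum Iterative Optimization Algorithms Based on Matrix Legendre–Bregman Projections*, arXiv:2209.14185, 2022.
10. BAUSCHKE, H. H., and BORWEIN, J. M., *Legendre Functions and the Method of Random Bregman Projections*, Journal of Convex Analysis, Vol. 4, pp. 27–67, 1997.
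11. WEIS, S., and KNAUF, A., *Entropy Distance: New Quantum Phenomena*, Journal of Mathematical Physics, Vol. 53, Article 102206, 2012.
12. PEYRÉ, G., *Robust Sublinear Convergence Rates for Iterative Bregman Projections*, arXiv:2602.01372, 2026.
13. HUNDAL, H. S., *An Alternating Projection That Does Not Converge in Norm*, Nonlinear Analysis, Vol. 57, pp. 35–61, 2004.
14. BOLTE, J., and PAUWELS, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, Mathematical Programming, Vol. 195, pp. 553–603, 2022.
15. OHYA, M., and PETZ, D., *Quantum Entropy and Its Use*, Springer, Berlin, Germany, 1993.
16. BOYLE, J. P., and DYKSTRA, R. L., *A Method for Finding Projections onto the Intersection of Convex Sets in Hilbert Spaces*, Advances in Order Restricted Statistical Inference, Lecture Notes in Statistics, Vol. 37, Springer, New York, pp. 28–47, 1986.
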